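# Measuring Fairness with a Proxy Covariate: A Short Proof of the Refined Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error made when a conditional fairness metric is computed from a proxy for the covariate. The main theorem of Prost et al. (2021) bounds this error using parameters $\gamma$, which describe the precision and recall of the proxy, and parameters $\varepsilon$, which describe how the outcome depends on the proxy's mistakes. We give a short proof that uses one textbook inequality for a difference of products twice. The theorem needs a correction: as printed it is false, because its last term contains $\gamma_{B1}$ where the original argument gives $\gamma_{B2}$. We prove the corrected theorem under the same hypotheses and with one term removed. We also determine exactly the parameters for which the printed inequality is valid, and prove it for all of them.

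## 1 Introduction

A fairness audit often compares two groups only on examples that share a covariate, such as comments on one topic. If that covariate was not recorded, the auditor may select the examples with a classifier. How much can this change the measured gap?

Let $y,\ell,v,\hat v\in\{0,1\}$ be the model's prediction, the group, the covariate and its proxy. The conditional statistical parity gap and its estimate are

$$
\begin{aligned}
G&=\mathbb P[y=1\mid v=1,\ell=1]-\mathbb P[y=1\mid v=1,\ell=0],\\
\hat G&=\mathbb P[y=1\mid \hat v=1,\ell=1]-\mathbb P[y=1\mid \hat v=1,\ell=0].
\end{aligned}
$$

Prost et al. [1] introduce three conditions, A, B1 and B2, which we recall in Section 3. Their main result, Theorem 7.1 of the arXiv version, asserts that these imply

$$
|G-\hat G|\le 2\min(\gamma_A,\gamma_{B1},\gamma_{B2})+\varepsilon_{B2}(2\gamma_A+\gamma_{B1})+\varepsilon_{B1}\gamma_{B1}. \tag{1}
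$$

In Section 4, we show that (1) cannot be proved as it stands: there is a distribution with left side $0.13$ and right side $0.03$. The cause is one subscript. The last term should be $\varepsilon_{B1}\gamma_{B2}$, and we call the resulting statement the *corrected theorem*.

In Section 5, we prove the corrected theorem in a stronger form, without the term $\varepsilon_{B2}\gamma_{B1}$. The idea is to measure outcome rates relative to the rate on the proxy's true positives. The error within a group then has the form $ps-rt$, and the total error is a sum of two expressions of that same form. One estimate handles both.

In Section 6, we recover (1) for every choice of parameters for which it is a valid guarantee. This step, proved in the Appendix, is not needed for the corrected theorem.

## 2 Related Work

**Noisy covariates.** The problem, the three conditions and the expansion by total probability in Section 3 are due to Prost et al. [1]. Their proof of the combined bound is the only earlier one we know, and we know of no published correction. It splits the error into three terms, one for each relevant cell of the confusion matrix. It substitutes an approximate translation into each term, cancels the translations in the sum, and then makes a second substitution to merge two cells.

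**Other noisy variables.** The work of Fogliato et al. [2] gives a sensitivity analysis for fairness metrics under noisy labels. For a proxy of the sensitive attribute, Zhu et al. [3] bound and correct the estimation error, and Bharti et al. [4] give tight bounds on the violation of equalized odds. These works make different assumptions, and we do not use their results.

**Differences of rates.** Splitting a difference of weighted sums into a change of weights and a change of rates is a classical device of Kitagawa [5], also known as the Oaxaca–Blinder decomposition. It is implicit in [1], and we use it in (4). The product inequality (5) is standard. Our contribution to the proof is the choice of variables in which that inequality bounds both parts of the split.

## 3 Notation and Preliminaries

We assume that the conditioning events in $G$ and $\hat G$ have positive probability. For any quantity $x_l$ indexed by the group $l\in\{0,1\}$, write $\Delta x=x_1-x_0$.

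**Proxy performance.** The precision and recall in group $l$ are $1-p_l$ and $1-r_l$, where

$$
p_l=\mathbb P[v=0\mid \hat v=1,\ell=l],\qquad r_l=\mathbb P[\hat v=0\mid v=1,\ell=l].
$$

**Outcome rates.** The following table names the values of $\mathbb P[y=1\mid v,\hat v,\ell=l]$.

| | $v=0$ | $v=1$ |
|---|---|---|
| $\hat v=1$ | $c_l$ | $a_l$ |
| $\hat v=0$ | $d_l$ | $b_l$ |

A cell of probability zero may be assigned any value in $[0,1]$ consistent with the conditions below.

**Conditions.** All five parameters lie in $[0,1]$, and the conditions apply to both values of $l$.

- **A.** $p_l,r_l\le\gamma_A$.
- **B1.** $|p_l-r_l|\le\gamma_{B1}$, and $|b_l-c_l|\le\varepsilon_{B1}$ (*closeness of diagonals*).
- **B2.** $|\Delta p|,|\Delta r|\le\gamma_{B2}$, and $\Delta a,\Delta b,\Delta c,\Delta d$ all lie within $\varepsilon_{B2}$ of one number $g$ (*model closeness*).

In [1], $g$ and the two $\varepsilon$ parameters are taken to be positive. We do not need this restriction.

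**The error within a group.** By total probability, the rate of $y=1$ in group $l$ is $(1-r_l)a_l+r_lb_l$ given $v=1$, and $(1-p_l)a_l+p_lc_l$ given $\hat v=1$. The first minus the second is

$$
\delta_l=p_ls_l-r_lt_l,\qquad\text{where } s_l=a_l-c_l,\quad t_l=a_l-b_l, \tag{2}
$$

and $G-\hat G=\delta_1-\delta_0$.

## 4 A simple case: precision equal to recall

If $p_l=r_l$, then (2) becomes $\delta_l=p_l(b_l-c_l)$. Even when the two groups have the same outcome table, an error $\Delta p\cdot(b_0-c_0)$ remains. It can be as large as $\gamma_{B2}\varepsilon_{B1}$, although $\gamma_{B1}=0$. This leads to a counterexample to (1).

**Example 4.1.** Take two equally likely groups with the following distributions.

| $l$ | masses of the cells $a,b,c,d$ within the group | $p_l=r_l$ | $(a_l,b_l,c_l,d_l)$ |
|---|---|---|---|
| $0$ | $0.45,\ 0.05,\ 0.05,\ 0.45$ | $0.1$ | $(0.1,\ 0.6,\ 0.1,\ 0.1)$ |
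| $1$ | $0.35,\ 0.15,\ 0.15,\ 0.35$ | $0.3$ | $(0.2,\ 0.8,\ 0.2,\ 0.2)$ |

The conditions hold with $g=0.15$ and

$$
\gamma_A=0.3,\quad \gamma_{B1}=0,\quad \gamma_{B2}=0.2,\quad \varepsilon_{B1}=0.6,\quad \varepsilon_{B2}=0.05,
$$

and these are the smallest admissible values. Here $G=0.38-0.15=0.23$ and $\hat G=0.2-0.1=0.1$. The error is $0.13$, while the right side of (1) is $0.03$.

The slip in [1] occurs when $c_0$ is replaced by $b_0$ in the product $(p_1-p_0)c_0$. The cost of this step is recorded as $\gamma_{B1}\varepsilon_{B1}$, but the parameter that bounds $|p_1-p_0|$ is $\gamma_{B2}$.

## 5 Synthesis: the corrected bound

We now combine the three conditions.

**Theorem 5.1.** *If A, B1 and B2 hold, then*

$$
|G-\hat G|\le 2\min(\gamma_A,\gamma_{B1},\gamma_{B2})+2\varepsilon_{B2}\gamma_A+\varepsilon_{B1}\gamma_{B2}.
$$

*More precisely,*

$$
|G-\hat G|\le|\Delta p-\Delta r|+\varepsilon_{B1}\min(|\Delta p|,|\Delta r|)+2\varepsilon_{B2}\max(p_0,r_0). \tag{3}
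$$

Each $\varepsilon$ is multiplied by a $\gamma$, so the qualitative conclusion of [1] stands: correlations contribute only at second order.

*Proof.* By (2),

$$
G-\hat G=(s_1\Delta p-t_1\Delta r)+(p_0\Delta s-r_0\Delta t). \tag{4}
$$

For all real $p,r,s,t$, the identities $ps-rt=(p-r)s+r(s-t)=(p-r)t+p(s-t)$ give

$$
|ps-rt|\le|p-r|\max(|s|,|t|)+\min(|p|,|r|)\,|s-t|. \tag{5}
$$

Apply (5) to each bracket of (4).

- In the first, $|s_1|,|t_1|\le1$ and $|s_1-t_1|=|b_1-c_1|\le\varepsilon_{B1}$. This gives the first two terms of (3).
- In the second, $\Delta s$, $\Delta t$ and $\Delta s-\Delta t$ are the pairwise differences of $\Delta a,\Delta b,\Delta c$, so each has absolute value at most $2\varepsilon_{B2}$. This gives $2\varepsilon_{B2}\big(|p_0-r_0|+\min(p_0,r_0)\big)$, the last term of (3).

The first bound follows from (3), since $|\Delta p-\Delta r|$ is at most $|\Delta p|+|\Delta r|\le2\gamma_{B2}$ and also at most $|p_1-r_1|+|p_0-r_0|\le2\min(\gamma_A,\gamma_{B1})$. ∎

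In contrast to the proof in [1], the translation $g$ never enters the calculation, and there are no approximate substitutions whose errors must be tracked. The estimate is also tighter. In Example 4.1, (3) is an equality: $0.13=0+0.6\cdot0.2+2\cdot0.05\cdot0.1$.

## 6 When the printed bound holds

Theorem 5.1 implies (1) at once if $\gamma_{B2}\le\gamma_{B1}$. This covers the proxy used to test the refined bound in the simulations of [1], which has $(\gamma_A,\gamma_{B1},\gamma_{B2})=(0.1,0.05,0.02)$. For that proxy, Theorem 5.1 improves the guarantee from $0.04+0.25\varepsilon_{B2}+0.05\varepsilon_{B1}$ to $0.04+0.2\varepsilon_{B2}+0.02\varepsilon_{B1}$.

The finer estimate (3) gives every remaining valid case. Write $x_+=\max(x,0)$.

**Theorem 6.1.** *Fix the five parameters. Inequality (1) holds for every distribution satisfying A, B1 and B2 if and only if*

$$
\big(\min(\gamma_A,\gamma_{B2})-3\gamma_{B1}\big)\,(\varepsilon_{B1}-2\varepsilon_{B2})_+\le5\gamma_{B1}\varepsilon_{B2}. \tag{6}
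$$

In particular, (1) is valid whenever $\gamma_{B2}\le3\gamma_{B1}$ or $\varepsilon_{B1}\le2\varepsilon_{B2}$. The proof is in the Appendix.

## 7 Conclusion

When outcome rates are measured relative to the proxy's true positives, the refined bound of Prost et al. follows from two uses of one product inequality. The argument corrects a subscript, removes a term, and recovers the printed inequality wherever it is valid. For an auditor, the correction means that balancing precision against recall within each group is not enough. The difference in proxy quality between the groups also matters.

## Appendix A: Proof from Section 6

*Proof of Theorem 6.1.* Abbreviate

$$
\alpha=\gamma_A,\quad \beta=\gamma_{B1},\quad \Gamma=\min(\gamma_A,\gamma_{B2}),\quad \varepsilon=\varepsilon_{B1},\quad \eta=\varepsilon_{B2}.
$$

Let $B$ be the right side of (1), and put

$$
H(x)=2\beta+\varepsilon(x-2\beta)+2\eta(\alpha-x+\beta).
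$$

When $\beta\le\Gamma$, we have $B=2\beta+\eta(2\alpha+\beta)+\varepsilon\beta$, and hence

$$
H(x)-B=(x-3\beta)(\varepsilon-2\eta)-5\beta\eta. \tag{7}
$$

**Sufficiency.** Assume (6). The conditions give $|\Delta p|,|\Delta r|\le\Gamma$ and $|\Delta p-\Delta r|\le2\min(\beta,\Gamma)$. If $\min(|\Delta p|,|\Delta r|)\le\beta$, then (3) implies (1) term by term.

Otherwise $\beta<\Gamma$, and $\Delta p,\Delta r$ have the same sign because they differ by at most $2\beta$. Exchanging the groups preserves the conditions and $|G-\hat G|$, with $g$ replaced by $-g$. So does exchanging $v$ and $\hat v$, which swaps $p$ with $r$ and $b$ with $c$ and leaves $g$ unchanged. We may therefore assume $\Delta p\ge\Delta r>\beta$. Then

$$
\max(p_0,r_0)\le p_0+\beta\le\alpha-\Delta p+\beta,
$$

and (3) gives

$$
|G-\hat G|\le(1-\varepsilon)(\Delta p-\Delta r)+\varepsilon\Delta p+2\eta(\alpha-\Delta p+\beta)\le H(\Delta p).
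$$

If $\varepsilon\ge2\eta$, then $H(\Delta p)\le B$ by (6), (7) and $\Delta p\le\Gamma$. If $\varepsilon<2\eta$, then $\Delta p>\beta$ gives $(3\beta-\Delta p)(2\eta-\varepsilon)\le4\beta\eta$, and (7) again yields $H(\Delta p)\le B$.

**Necessity.** If (6) fails, then $\Gamma>3\beta$ and $\varepsilon>2\eta$. Choose

$$
\begin{aligned}
(p_0,r_0)&=(\alpha-\Gamma,\ \alpha-\Gamma+\beta), & (a_0,b_0,c_0,d_0)&=(1,\ \varepsilon-2\eta,\ 0,\ 0),\\
(p_1,r_1)&=(\alpha,\ \alpha-\beta), & (a_1,b_1,c_1,d_1)&=(1,\ \varepsilon,\ 0,\ 0).
\end{aligned}
$$

These values satisfy A, B1 and B2 with $g=\eta$. By (2),

$$
\delta_1=\beta+(\alpha-\beta)\varepsilon,\qquad \delta_0=-\beta+(\alpha-\Gamma+\beta)(\varepsilon-2\eta).
$$

Thus $\delta_1-\delta_0=H(\Gamma)$, which exceeds $B$ by (7).

To obtain a distribution with no empty cells, replace each $z\in\{p_0,r_0,p_1,r_1\}$ by $(1-\lambda)z+\lambda\alpha/2$, with $\lambda>0$ small. This puts all four numbers in $(0,1)$ and preserves both the conditions and the strict violation. Take equally likely groups. In group $l$, give the cells $a,b,c,d$ masses proportional to

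$$
1,\qquad \frac{r_l}{1-r_l},\qquad \frac{p_l}{1-p_l},\qquad 1,
$$

and draw $y$ in each cell with the prescribed rate. This distribution has the chosen precisions and recalls, and it violates (1). ∎
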